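# Infinitely Many Phase Transitions in Treatment Effect Estimation With Inaccurate Propensity Scores and Lipschitz Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how well an average treatment effect can be estimated from propensity scores that are known up to a uniform additive error $\varepsilon$. We assume unconfoundedness and bounded outcomes whose means are Lipschitz on $[0,1]^d$, or more generally $s$-Hölder with $s\le1$. The covariate distribution is arbitrary. The true scores are arbitrary in $[\beta,1-\beta]$, where $\beta$ may tend to zero. We observe $N$ covariates, of which $n\ge1/\beta$ come with a treatment and an outcome. For fixed $d$ and $s$, with $D=d/s$ and an explicit $r\asymp\min\{1,\varepsilon/\beta\}$, the minimax root-mean-squared error is

$$
\frac1{\sqrt{n\beta}}+\frac r{N^{1/D}}+\sup_{m\ge1}\left(\frac{r^{D(m^2-m+1)}}{(n\beta)^{m+1}}\right)^{\frac1{Dm+2}}.
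$$

Suppose that $D>2$ and that the covariate distribution is known or $\beta$ is small enough. Then every term of the supremum governs the rate for some range of $\varepsilon$, so the minimax exponent has infinitely many phase transitions. The upper bound comes from a near-linear-time estimator that links a hierarchy of data-dependent coarsenings by Chebyshev polynomials. The lower bound for the supremum holds already for uniform covariates.

## 1 Introduction

In an observational study, a unit with covariates $X$ is treated ($T=1$) with probability $e(X)$, its *propensity score*. Of its two potential outcomes, only $Y=Y(T)$ is recorded. The goal is to estimate the average treatment effect $\tau=\mathbb E[Y(1)-Y(0)]$.

Inverse propensity weighting (IPW) is unbiased when $e$ is known, but an analyst usually has only an approximation $\hat e$. Kalavasis, Mehrotra and Zampetakis [KMZ24] proposed to judge an estimator by its *robust RMSE*: its largest root-mean-squared error over all inputs with $\|\hat e-e\|_\infty\le\varepsilon$. Their coarse IPW (CIPW) estimators merge nearby covariates. For Lipschitz outcomes and suitably clustered extreme scores, they obtain a robust RMSE that is linear in $\varepsilon$. Two issues remain.

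**Issue I: The best dependence on $\varepsilon$.** With Lipschitz outcomes and overlap, matching is consistent without any scores [AI06]. An error of order $\varepsilon$ is therefore not a barrier, and one should combine the scores with the geometry.

> **Q1.** What is the smallest robust RMSE of *any* estimator?

**Issue II: Cells without outcomes.** Finer coarsenings have less bias, but their cells soon contain no treated unit. This can happen while the cells still contain many covariates, because treatment is rare or because unlabeled covariates are plentiful.

> **Q2.** Can one profit from coarsenings in which most cells contain no treated unit, and by how much?

### 1.1 Our Main Result: The Minimax Robust RMSE

Fix $d\ge1$ and $s\in(0,1]$, and put $D=d/s$. Covariates have an arbitrary law $P$ on $[0,1]^d$, outcomes lie in $[-1,1]$, and treatment is unconfounded.

**Assumption 1 (Smoothness).** The means $\mu_t(x)=\mathbb E[Y(t)\mid X=x]$ satisfy $|\mu_t(x)-\mu_t(x')|\le\|x-x'\|_\infty^s$ for $t\in\{0,1\}$.

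**Assumption 2 (Overlap).** $\beta\le e(x)\le1-\beta$ for all $x$.

Neither $e$ nor $\hat e$ needs to be continuous. The estimator receives $\hat e$, $n$ independent samples $(X,T,Y)$, and $N-n$ further independent draws from $P$. The usual setting is $N=n$, and $N=\infty$ means that $P$ is known. Let $\mathcal R^\star$ be the minimax robust RMSE.

We take $0\le\varepsilon\le\frac12-\beta$. At the upper endpoint the input $\hat e\equiv\frac12$ is always admissible, so this is the problem with no propensity estimate. Define

$$
\nu=n\beta,\qquad \kappa=1+\frac{2\varepsilon}\beta,\qquad r=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\asymp\min\Big\{1,\frac\varepsilon\beta\Big\},
$$

$$
R_0=\nu^{-1/2},\qquad R_m=\left(\frac{r^{D(m^2-m+1)}}{\nu^{m+1}}\right)^{\frac1{Dm+2}}\ \ (m\ge1),\qquad \Psi=\sup_{m\ge0}R_m .
$$

Let $\ell=2+\ln n$. We write $a\lesssim b$ if $a\le\ell^Cb$ for some $C=C(d,s)$, and $a\approx b$ if also $b\lesssim a$.

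**Theorem 1.1 (Main Result).** *Under Assumptions 1 and 2, for all $n\le N\le\infty$, $\frac1n\le\beta\le\frac12$ and $0\le\varepsilon\le\frac12-\beta$,*

$$
\mathcal R^\star\ \approx\ \Phi:=\Psi+rN^{-1/D}.
$$

*The upper bound is attained with $\lesssim\min\{N,n^D\}$ arithmetic operations, given evaluations of $\hat e$ and, if $N=\infty$, draws from $P$. The lower bound $\mathcal R^\star\gtrsim\Psi$ holds even if $P$ is known to be uniform.*

The table compares rates for fixed $\beta$ and $D>2$, without logarithmic factors.

| Method | Error bound | $d=10,\ s=1,\ \varepsilon=n^{-1/20}$ |
|---|---|---|
| IPW or CIPW [KMZ24] | $\varepsilon+n^{-1/2}$ | $n^{-0.05}$ |
| Matching | $n^{-1/D}$ | $n^{-0.1}$ |
| Doubly robust, usual product bound | $\varepsilon n^{-1/(D+2)}+n^{-1/2}$ | $n^{-0.133\ldots}$ |
| **Minimax, $N=n$** | $\varepsilon n^{-1/D}+n^{-1/2}$ | $n^{-0.15}$ |
| **Minimax, $N=\infty$** | $\Psi$ | $n^{-0.204\ldots}$ |

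The theorem does not cover $s>1$ or scores outside $[\beta,1-\beta]$. It also does not determine the logarithmic factors, which may depend on $d$ and $s$.

### 1.2 Other Contributions

The following consequences hold under the hypotheses of Theorem 1.1.

**Corollary 1.2 (Parametric rate).** *For every $N$, we have $\mathcal R^\star\lesssim\nu^{-1/2}$ if and only if $r\lesssim\nu^{1/D-1/2}$. If $N=n$, then $\mathcal R^\star\approx n^{-1/2}+\varepsilon n^{-1/D}$, up to factors depending on $\beta$.*

**Corollary 1.3 (Phase transitions).** *Let $D>2$, $N\ge\nu^{D/2}$ and $r=\nu^{-\alpha}$ with $\alpha>0$. Put*

$$
\alpha_0=\frac{D-2}{2D},\qquad \alpha_m=\frac{D-2}{D\,[D(m^2+m-1)+4m]}\quad(m\ge1).
$$

*Then $\mathcal R^\star\approx\nu^{-\xi(\alpha)}$, where $\xi(\alpha)=\frac12$ for $\alpha\ge\alpha_0$ and*

$$
\xi(\alpha)=\frac{m+1+\alpha D(m^2-m+1)}{Dm+2}\qquad\text{for }\alpha_m\le\alpha\le\alpha_{m-1}.
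$$

The condition on $N$ holds when $P$ is known. It also holds with no extra covariates when $\beta\le n^{2/D-1}$.

The theorem is precise enough to answer Q2 even when no scores are supplied.

**Corollary 1.4 (No propensity estimate).** *Let $D>2$, fix $\beta<\frac12$, and let $P$ be known. Up to logarithmic factors and constants depending on $\beta$, the minimax RMSE without a propensity estimate is*

$$
n^{-1/D}\exp\Big(-\frac2D\sqrt{(D-2)\ln(1/r)\ln n}\Big),\qquad r=\frac{\sqrt{1-\beta}-\sqrt\beta}{\sqrt{1-\beta}+\sqrt\beta}.
$$

**Corollary 1.5 (Intervals and unknown $\varepsilon$).** *For known $\varepsilon$, the smallest worst-case expected length of a uniformly valid 95% confidence interval is $\approx\Phi$. There is also a point estimator that uses $d,s,\beta$ but not $\varepsilon$, and has robust RMSE $\lesssim\Phi$ for every $\varepsilon$.*

### 1.3 Related Work

*Coarsening and matching.* The error model, the robust RMSE and fractional data-dependent coarsening come from [KMZ24]. Their guarantee needs only polynomially many samples in $d$ and permits clustered violations of overlap, neither of which we address. Abadie and Imbens [AI06] analyze the $n^{-1/d}$ bias of matching. Armstrong and Kolesár [AK21] give optimal linear estimators for Lipschitz outcomes conditionally on the realized treatments, a criterion in which propensity scores play no role.

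*Black-box nuisance estimates.* When error bounds on both nuisance estimates are the only information, the doubly robust product rate is optimal [BKW23, JS24]. Bonvini et al. [BKDB24] add smoothness of certain regressions on the nuisance functions and their estimates. Gu et al. [GYCF26] reduce bias by balancing over the class used by a black-box learner. Our model pairs a black-box score with an outcome that is smooth in the covariates.

*Higher-order estimators.* The term $R_1$ is the analogue of the second-order rate of Robins et al. [RTLV09, RLMTV17]. Their optimal estimators need regularity of the covariate density among the treated, which here is as rough as $e$. The upper bound for $N=n$ and fixed $\beta$ is of the kind obtained by undersmoothing and cross-fitting [NR18, MBKW24]. Aronow and Lopatto [AL26] find nonclassical exponents for variance estimation under rough designs. To our knowledge, the terms $R_m$ with $m\ge2$ and the full minimax rate are new.

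*Polynomial approximation.* Unbiased estimation of an approximating polynomial, with a dual moment-matching lower bound, is a standard method [LNS99, WY16]. Lee and Weidner [LW21] pool a few units with the same covariate to bound treatment effects around a reference propensity score. For discrete covariates, Zeng et al. [ZBHK24] prove a moment-matching lower bound, and Tan and Syrgkanis [TS26] report a matching estimator. Proposition 5.3 adapts this method. Our main additions are the two-scale corrections of Section 3 and the random-phase prior of Proposition 5.2.

## 2 Preliminaries

**Causal inference setup.** An *instance* consists of a law of $(X,Y(0),Y(1),T)$ and a fixed function $\hat e$ with $\|\hat e-e\|_\infty\le\varepsilon$. The law satisfies Assumptions 1 and 2 and $(Y(0),Y(1))\perp T\mid X$. Then

$$
\mathcal R^\star=\inf_{\hat\tau}\ \sup_{\text{instances}}\ \big(\mathbb E|\hat\tau-\tau|^2\big)^{1/2}.
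$$

Constants $C,C_0,C_1,c_0$ depend only on $d$ and $s$, and $C$ may change between occurrences.

**Relative error.** Put $\theta=\varepsilon/(\beta+\varepsilon)=2r/(1+r^2)$. Then $r\le\theta\le2r$, $1-\theta\ge1/\kappa$ and $1-r\ge\kappa^{-1/2}$. Both bounds use the Poisson kernel identity

$$
\frac1{1-\theta\cos\varphi}=\frac1{\sqrt{1-\theta^2}}\sum_{j\in\mathbb Z}r^{|j|}\cos(j\varphi).\tag{1}
$$

**The rate.** For $R>0$ let $V_0(R)=1/\nu$ and

$$
V_m(R)=\nu^{-(m+1)}\,(r^{m-1}/R)^{D(m-1)}\,(r^m/R)^D\qquad(m\ge1).
$$

Each $V_m$ is nonincreasing. For $r>0$, $R_m$ is the unique solution of $V_m(R)=R^2$. Since $r\le1$,

$$
\nu^{-m}(r^{m-1}/R)^{D(m-1)}\le V_{m-1}(R)\qquad(m\ge1).\tag{2}
$$

For $m\ge1$ we also have $R_m=\nu^{-u_m}r^{w_m}$, where $z_m=m+2/D$ and

$$
u_m=\frac1D+\frac{D-2}{D^2z_m},\qquad w_m=z_m-1-\frac4D+\frac{D^2+2D+4}{D^2z_m}\le m.\tag{3}
$$

Subtraction gives

$$
u_m-u_{m+1}=\frac{D-2}{D^2z_mz_{m+1}},\qquad w_{m+1}-w_m=\frac{D(m^2+m-1)+4m}{Dz_mz_{m+1}}>0.\tag{4}
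$$

**Lemma 2.1.**

*(a) $\Psi\le\max\{\nu^{-1/2},r\nu^{-1/D}\}$.*

*(b) If $m\ge1$ and $R_m>R_{m-1}$, then $(r^m/R_m)^D>\nu$.*

*(c) $\Psi\le3\max_{m\le\lceil\ell\rceil}R_m$.*

*(d) If $\kappa\ge\ell^2$, then $\Psi\ge\frac1{81}\max\{\nu^{-1/2},\nu^{-1/D}\}$.*

*Proof.* (a) Let $R$ be the right-hand side. Then $(r^j/R)^D\le\nu$ for $j\ge1$, so $V_m(R)\le1/\nu\le R^2$ for every $m$.

(b) Otherwise (2) gives $R_m^2=V_m(R_m)\le V_{m-1}(R_m)$, and hence $R_m\le R_{m-1}$.

(c) For $m\ge m_0:=\lceil\ell\rceil$ we have $w_m\ge w_{m_0}$ and $|u_m-u_{m_0}|\le1/m_0$. Moreover $\nu^{1/m_0}\le3$.

(d) We have $R_{m_0}\ge r^{m_0}\nu^{-1/D}/3$ and $r^{m_0}\ge(1-\frac2{\ell+1})^{\ell+1}\ge\frac1{27}$. ∎

## 3 Multiscale Coarse Estimators

It suffices to estimate $\tau_1=\mathbb E\mu_1(X)$. The other arm follows on replacing $(T,e,\hat e)$ by $(1-T,1-e,1-\hat e)$. Write $\mu=\mu_1$. We may also assume $N\le\lceil n^D\rceil$, since at that value $rN^{-1/D}\le R_0$.

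**Weights.** Flag each of $N$ positions independently with probability $n/(2N)$. Except with probability $O(1/n)$, at most $n$ positions are flagged. Fill these with labeled samples, and fill the others with the remaining covariates. Let $W$ indicate that a unit is flagged and treated. Up to the exceptional event, this simulates $N$ independent copies of $(X,W,WY)$.

Put $\bar e=\max\{\hat e,\beta+\varepsilon\}$. By overlap, $|\bar e-e|\le\varepsilon$ still holds. Define

$$
A=\frac{2NW}{n\,\bar e(X)},\qquad B=AY,\qquad a(x)=\frac{e(x)}{\bar e(x)}\in[1-\theta,1+\theta].
$$

Then

$$
\mathbb E[A\mid X]=a(X),\qquad\mathbb E[B\mid X]=a(X)\mu(X),\qquad\mathbb E[B^2\mid X]\le\mathbb E[A^2\mid X]\le4N/\nu.\tag{5}
$$

**Nested coarsenings.** Fix a power of two $k^+$. Order the dyadic cubes of depth $\log_2k^+$ depth-first. Order units by their cube, breaking ties with an independent uniform number attached to each unit. We regard this number as part of the covariate, so cells are fractional in the sense of [KMZ24].

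Given $M\le N$ units, cut this order at sample points into $k^+$ intervals, each containing $\lfloor M/k^+\rfloor$ or $\lceil M/k^+\rceil$ of the units. For a power of two $k\le k^+$, merge runs of $k^+/k$ intervals to obtain a partition $\mathcal S_k$ with $k$ cells. Let $\operatorname{osc}(S)$ be the oscillation of $\mu$ on $S$.

**Lemma 3.1.** *Suppose $M\ge C\ell k^+$. With probability at least $1-1/n$, for all powers of two $k\le k^+$, every $S\in\mathcal S_k$ has $\frac1{2k}\le P(S)\le\frac2k$, and*

$$
\sum_{S\in\mathcal S_k}P(S)\operatorname{osc}(S)\lesssim k^{-1/D}.
$$

*Proof.* The mass of a finest cell is distributed as a uniform order statistic of rank $M/k^++O(1)$. Chernoff's bound and a union bound give the mass estimates for $k^+$, and summing gives them for all $k$.

Dyadic cubes are intervals of the order. Hence at most $2^{jd}$ cells fail to lie in one cube of depth $j$. The cells that lie in one cube of depth $j-1$ but not of depth $j$ therefore contribute at most

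$$
2^{-(j-1)s}\min\{1,2^{jd+1}/k\}\le4k^{-1/D},
$$

because $\min\{1,z\}\le z^{1/D}$. There are $O(\ell)$ depths. Cells inside a deepest cube contribute at most $(k^+)^{-s}\le k^{-1/D}$. ∎

For a cell $S$, put $a_S=\mathbb E[A\mid S]$, $b_S=\mathbb E[B\mid S]$ and $g_S=b_S/a_S$. Thus $g_S$ is a weighted average of $\mu$ on $S$. Since $\mathbb E[a(\mu-g_S)\mid S]=0$,

$$
|\mathbb E[\mu\mid S]-g_S|=|\mathbb E[(1-a)(\mu-g_S)\mid S]|\le\theta\operatorname{osc}(S).\tag{6}
$$

**Corrections between scales.** Let $\mathsf T_j$ be the Chebyshev polynomials. For $\theta>0$ define

$$
Q_m(a,a')=\frac1{1-\theta^2}\sum_{\substack{i,j\in\mathbb Z\\|i|+|j|<m}}r^{|i|+|j|}\,\mathsf T_{|i|}\Big(\frac{1-a}\theta\Big)\mathsf T_{|j|}\Big(\frac{1-a'}\theta\Big),
$$

$$
F_m(a,b;a',b')=(ba'-b'a)\,Q_m(a,a').
$$

**Lemma 3.2.** *For a child cell $S$ inside a parent cell $S'$,*

$$
|F_m(a_S,b_S;a_{S'},b_{S'})-(g_S-g_{S'})|\le16\kappa^2m\,r^m\operatorname{osc}(S').
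$$

*The absolute values of the coefficients of $F_m$ sum to at most $2\kappa10^m$. Each monomial has degree $i\ge1$ in $(a,b)$ and $j\ge1$ in $(a',b')$, with $i+j\le m+1$.*

*Proof.* Multiplying two copies of (1) shows that on $[1-\theta,1+\theta]^2$,

$$
\Big|Q_m(a,a')-\frac1{aa'}\Big|\le\kappa\sum_{p\ge m}4p\,r^p\le\frac{4\kappa m\,r^m}{(1-r)^2}\le4\kappa^2m\,r^m.
$$

Also $b_Sa_{S'}-b_{S'}a_S=a_Sa_{S'}(g_S-g_{S'})$ has absolute value at most $4\operatorname{osc}(S')$. This proves the first claim.

The polynomials $t_i(a)=r^i\mathsf T_i((1-a)/\theta)$ satisfy $t_{i+1}=2(r/\theta)(1-a)t_i-r^2t_{i-1}$. Since $r\le\theta$, induction bounds their absolute coefficient sums by $5^i$. The corresponding sum for $Q_m$ is at most $\kappa(1+\sum_{1\le p<m}4p5^p)\le\kappa10^m$. The claim about degrees follows from the definition. ∎

## 4 Algorithmic Result and Overview of Our Algorithm

**Theorem 4.1.** *Under the hypotheses of Theorem 1.1, if $\kappa\le\ell^2$, then Algorithm 1 estimates $\tau_1$ with RMSE $\lesssim\Phi$ using $\lesssim N$ arithmetic operations. If $\kappa>\ell^2$, a single coarsening achieves the same bounds.*

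**Algorithm 1.** Set $K=\lceil\kappa\ell\rceil$, $\gamma=C_1\kappa K\ell$ and $\eta=1800\gamma\Psi$, with $C_1$ large. If $\nu<\gamma$, or if any step runs out of units, output $0$.

1. Let $k^-$ and $k^+$ be the largest powers of two not exceeding $\nu/\gamma$ and $N/\gamma$, respectively. For $1\le m\le K$, obtain $k_m$ by rounding $(r^m/\eta)^D$ up to a power of two in $\{1,2,4,\dots\}$ and clipping it to $[k^-,k^+]$. Call a level $m\ge2$ *active* if $k_m<k_{m-1}$.
2. Form $K+3$ folds of $M=\lfloor N/(K+3)\rfloor$ units. Build the partitions from the first fold, and reserve the last fold for evaluation.
3. In each of the other folds, estimate $(a_S,b_S)$ for every $S\in\mathcal S_k$ by averaging $(A,B)$ over the first $\lceil M/(4k)\rceil$ units that fall in $S$. Estimate a product by taking its factors from different folds, with the same assignment of folds for all cells.
4. Let $S_m$ be the cell of $\mathcal S_{k_m}$ that contains $x$. Define $\hat\mu(x)$ by applying Step 3 to
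$$
\sum_{p=0}^{K-1}b_{S_K}(1-a_{S_K})^p+\sum_{m\text{ active}}F_m(a_{S_{m-1}},b_{S_{m-1}};a_{S_m},b_{S_m}),\tag{7}
$$
with each $F_m$ expanded into monomials.
5. Output the average of $\hat\mu$ over the evaluation fold, clipped to $[-1,1]$.

### 4.1 Technical Overview of Algorithm 1

**Stage 1 (One coarsening).** By (6), normalizing the weights within $k$ cells leaves a bias of about $rk^{-1/D}$. The ratios $b_S/a_S$ can be estimated directly only while $k$ is below about $\nu$.

**Stage 2 (Finer coarsenings).** We reach a much finer coarsening by adding the differences $g_S-g_{S'}$ between successive scales. The numerator of such a difference is a polynomial, and it is small because $\mu$ is smooth. So only the denominator needs to be approximated, and finer scales can use lower degrees.

**Stage 3 (Choosing the scales).** Level $m$ has bias about $r^mk_m^{-1/D}$, which dictates $k_m$. Its noisiest monomial needs $m$ treated units in a child cell and one more in the parent. It has variance about $k_{m-1}^{m-1}k_m/\nu^{m+1}$. Balancing bias and variance gives $R_m$.

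The proof is in Section 6.

## 5 Formal Statements and Proofs of Lower Bounds

All instances in this section have outcomes in $\{\pm1\}$ and $\mu_0\equiv0$. Call $\delta$ *hard* if there are two priors $\pi_\pm$ on instances such that:

- all their instances share one $\hat e$, and also one $P$ if $N=\infty$;
- $\pi_\pm(\pm\tau\ge\delta)\ge7/8$;
- the two induced laws of the data have total variation distance at most $1/4$.

**Fact 5.1.** *If $\delta$ is hard, every estimator errs by at least $\delta$ with probability at least $1/4$ on some instance.*

Indeed, the sign of the estimate points to the wrong prior with probability at least $3/8$ under one of the two priors.

The value $\delta=R_0/8$ is hard. Take $P$ uniform, $e\equiv\hat e\equiv\beta$ and $\mu_1\equiv\pm\delta$. The Kullback–Leibler divergence is at most $3\nu\delta^2$, and Pinsker's inequality applies.

### 5.1 The Higher-Order Terms

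**Proposition 5.2.** *Suppose $\kappa\le\ell^2$, $1\le m\le\lceil\ell\rceil$ and $R_m>R_{m-1}$. Then some $\delta\gtrsim R_m$ is hard, with $P$ uniform and $N=\infty$.*

#### Technical overview

Each block of the cube has a hidden phase $\zeta$. We make $e$ proportional to $1-\theta\cos\varphi$. On most of the block, $\varphi$ equals $\zeta$ plus a random multiple of $2\pi/m$ that changes on a much finer scale. The product $e\mu_1$ is proportional to $\pm\cos m\zeta$.

By (1), the sign shifts $\tau$ by $r^m$ times the amplitude of $\mu_1$. Fewer than $m$ nearby treatment indicators reveal nothing about $\zeta$. Detecting the sign therefore takes $m$ units close together and one more outcome in the block. This is the configuration that appeared in Stage 3.

To make $\mu_1$ smooth without losing this cancellation, we superpose diagonally shifted grids, a device from computational geometry [Cha98].

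#### Proof of Proposition 5.2

**Parameters.** Put $k_0=(r^m/R_m)^D$. By Lemma 2.1(b), $k_0>\nu\ge1$. The equation $V_m(R_m)=R_m^2$ reads

$$
\nu^{m+1}k_0^{-m}r^{D(m-1)}R_m^2=1.\tag{8}
$$

Since $R_m\le r^m$ and $\nu<k_0$, it implies $k_0r^{2m}\ge1$. For large $C_0$ and small $c_0$, set

$$
\Lambda=C_0\kappa^4,\qquad p=\lceil(\Lambda k_0)^{1/d}\rceil,\qquad k=p^d,\qquad q=\lfloor r^{-1/s}\rfloor,\qquad H=\frac{c_0\,p^{-s}}{\kappa^2m^2}.
$$

Thus $\Lambda k_0\le k\le2^d\Lambda k_0$.

**Construction.** Divide the cube into $k$ blocks of side $1/p$. We define the prior independently on each block, in rescaled coordinates $y\in[0,q]^d$. All distances are $\ell_\infty$ distances.

Let $G=dm$ and $w=1/(16dG)$. For $0\le g<G$, grid $g$ is the unit grid shifted by $(g/G,\dots,g/G)$. Define

$$
\psi_g(y)=\min\{1,\operatorname{dist}(y,\text{walls of grid }g)/w\},\qquad\chi(y)=\min\{1,16d\operatorname{dist}(y,\partial[0,q]^d)/q\}.
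$$

Each coordinate of a point is within $w$ of the walls of at most one grid. Hence, for any fewer than $m$ points, some $\psi_g$ equals $1$ at all of them. Also, $\chi$ and all the $\psi_g$ simultaneously equal $1$ on at least $3/4$ of the block.

Draw $\zeta$ uniformly from $[0,2\pi]$. Give every cell of every grid an independent uniform label in $\{0,\dots,m-1\}$, and let $\omega_g(y)$ be the label of the cell of grid $g$ containing $y$. Under $\pi_\pm$, set $\hat e\equiv\beta+\varepsilon$ and

$$
\varphi(y)=\zeta+\frac{2\pi}m\sum_g\psi_g(y)\omega_g(y),\qquad e=(\beta+\varepsilon)(1-\theta\cos\varphi),\qquad\mu_1=\pm\frac{H\chi\cos m\zeta}{1-\theta\cos\varphi}.
$$

**The instances are valid.** We have $|e-\hat e|\le\varepsilon$ and $\beta\le e\le\beta+2\varepsilon\le1-\beta$. Also $|\mu_1|\le\kappa H\le\frac12$.

Because $\psi_g$ vanishes on the walls of grid $g$, the function $\varphi$ is $Cm^2$-Lipschitz in $y$. For two points of one block at distance $h$ in the original coordinates, the values of $\mu_1$ therefore differ by at most

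$$
CH\big(\kappa\min\{1,ph\}+\kappa^2\theta m^2\min\{1,pqh\}\big)\le CH\kappa^2m^2(ph)^s\le h^s.
$$

Here we used $\min\{1,z\}\le z^s$ and $\theta q^s\le2$. For points in different blocks, $\chi\le C\min\{1,ph\}$ at both points, and the same bound follows.

**The effects are separated.** Average over $\zeta$ first and use (1):

$$
\mathbb E_{\pi_+}\mu_1(y)=\frac{H\chi(y)\,r^m}{\sqrt{1-\theta^2}}\ \mathbb E\cos\big(m(\varphi(y)-\zeta)\big).
$$

On at least $3/4$ of the block, both $\chi$ and the cosine equal $1$. Hence $\mathbb E_{\pi_+}\tau\ge Hr^m/2$. Independence of the blocks gives

$$
\operatorname{Var}\tau\le\kappa^2H^2/k\le\kappa^2H^2r^{2m}/\Lambda.
$$

By Chebyshev's inequality and symmetry, $\pi_\pm(\pm\tau\ge\delta)\ge7/8$ for $\delta=Hr^m/4$. This $\delta$ is $\gtrsim R_m$.

**The data are close.** Generate each sample as follows. With probability $2(\beta+\varepsilon)\le1$, call it *eligible* and treat it with probability $(1-\theta\cos\varphi)/2$. Otherwise leave it untreated. Revealing eligibility can only increase the total variation distance, and ineligible samples carry no information.

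Condition on the eligibility and the block of every sample. These have the same law under both priors, and given them the blocks are independent.

Consider a block with $c$ eligible samples. Let the reference law make the $y_i$ uniform and the $T_i\in\{0,1\}$ and $Y_i\in\{\pm1\}$ fair, all independently. The two mixture densities are

$$
f_\pm=\mathbb E_{\zeta,\omega}\prod_{i=1}^c\Big(1-(2T_i-1)\theta\cos\varphi(y_i)\pm T_iY_iH\chi(y_i)\cos m\zeta\Big)\ \ge\ (2\kappa)^{-c}.
$$

The functions $1$, $2T-1$ and $TY$ are orthogonal and have norm at most one. Therefore

$$
\|f_+-f_-\|_2^2\le4\sum_{\substack{I\cap J=\emptyset\\|J|\text{ odd}}}\theta^{2|I|}H^{2|J|}\ \mathbb E_y\Big[\Big(\mathbb E_{\zeta,\omega}\Big[(\cos m\zeta)^{|J|}\prod_{i\in I}\cos\varphi(y_i)\Big]\Big)^2\Big].\tag{9}
$$

Join two indices of $I$ when their points are at distance at most $1$. We claim that the inner expectation is zero if every connected component has fewer than $m$ indices.

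Different components use different labels, so they are independent given $\zeta$. In one component, expand the product of cosines into terms $\exp(\mathrm i\sum_j\sigma_j\varphi(y_j))$ with $\sigma_j=\pm1$. Choose a grid $g$ with $\psi_g=1$ on the whole component. If $\sum_j\sigma_j\ne0$, some cell of this grid has a partial sum that is nonzero and less than $m$ in absolute value. Averaging over the label of that cell kills the term. The remaining terms do not involve $\zeta$. The claim follows because odd powers of $\cos m\zeta$ have mean zero.

A component with at least $m$ indices contains a tree on $m$ indices. By a union bound over trees, this has probability at most $\binom{|I|}m m^m(2/q)^{d(m-1)}$.

Now sum (9) by first choosing $m$ elements of $I$ and one element of $J$. Each remaining index contributes a factor of at most $1+\theta^2+H^2\le3$. Write $(c)_j$ for the falling factorial and use $m^m/m!\le3^m$. The squared Hellinger distance in the block satisfies

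$$
\int(\sqrt{f_+}-\sqrt{f_-})^2\le\int\frac{(f_+-f_-)^2}{f_++f_-}\le2\cdot3^m(2\kappa)^{m+1}\theta^{2m}H^2(2/q)^{d(m-1)}\,(c)_{m+1}(6\kappa)^{c-m-1}.
$$

The count $c$ is binomial with mean $\lambda\le2\kappa\nu/k\le2\kappa/\Lambda$. Consequently,

$$
\mathbb E\big[(c)_{m+1}(6\kappa)^{c-m-1}\big]\le\lambda^{m+1}\exp(6\kappa\lambda)\le3\lambda^{m+1}.
$$

We also have $\theta^{2m}H^2\le4^mR_m^2$ and $(2/q)^d\le4^dr^D$. Squared Hellinger distance is subadditive over independent blocks. For the whole data it is therefore at most

$$
(C\kappa^4)^m\,\nu^{m+1}k^{-m}r^{D(m-1)}R_m^2\le(C\kappa^4/\Lambda)^m\le\tfrac1{16},
$$

by (8) and the choice of $C_0$. The total variation distance is at most $1/4$. ∎

### 5.2 The Cost of an Unknown Covariate Distribution

**Proposition 5.3.** *If $rN^{-1/D}>R_0$, then some $\delta\gtrsim rN^{-1/D}$ is hard.*

*Proof.* The hypothesis gives $N\le n^D$ and $\theta\ge N^{-1/2}$. Put

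$$
L=\lceil\ln N\rceil+2,\qquad Q=L^2+1,\qquad k=32N(2L+1)^2Q^2,\qquad H=k^{-1/D}/8.
$$

Choose $2k$ grid points with $\|x-x'\|_\infty^s\ge2H$ for distinct points, and group them into $k$ pairs. Each pair has mass $1/k$.

Let $Z_0\sim\mathrm{Bin}(2L,\frac12)-L$. Independently for each pair, draw $Z$ from the law of $Z_0$ given $Z_0\ne0$, and put $\sigma=(-1)^{Z+1}$. The $2L$-th finite difference of a polynomial $f$ of degree less than $2L$ is zero. Hence, for such $f$,

$$
\mathbb E[\sigma f(Z)]=f(0)\,\frac{\Pr[Z_0=0]}{\Pr[Z_0\ne0]},\qquad\text{where }\Pr[Z_0=0]\ge\frac1{2L+1}.\tag{10}
$$

Set $\hat e\equiv\beta+\varepsilon$. The first point of a pair receives the fraction $(Z^2+\theta)/Q$ of its mass, and has

$$
e=\hat e\,\frac{Z^2}{Z^2+\theta}\in[\beta,\hat e],\qquad\mu_1=\pm H\sigma.
$$

The second point has $e=\hat e$ and $\mu_1=0$. These instances are valid. By (10),

$$
\mathbb E_{\pi_+}\tau\ge\frac{H\theta}{(2L+1)Q}=:2\delta,\qquad\operatorname{Var}\tau\le\frac{H^2}k\le\frac{\delta^2}8.
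$$

So the effects are separated as required, and $\delta\gtrsim rN^{-1/D}$.

Given its pair, each labeled or unlabeled observation has probability equal to an affine function of $Z^2$, plus or minus a multiple of $\sigma Z^2$. For fewer than $L$ observations in a pair, the two mixture probabilities thus differ by $\mathbb E[\sigma f(Z)]$, where $\deg f<2L$ and $f(0)=0$. This is zero by (10).

The total variation distance is therefore at most the probability that some pair receives at least $L$ observations. This is at most $N(N/k)^{L-1}\le1/32$. ∎

## 6 Proof of the Algorithmic Result

We prove Theorem 4.1. In Steps 1–3 we assume $\kappa\le\ell^2$, so that $K,\gamma\lesssim1$ and $\eta\lesssim\Psi$. If $\nu<\gamma$, then $R_0\gtrsim1$ and there is nothing to prove. Otherwise $1\le k^-\le k^+$. Since $r^K\le\theta^K\le1/n\le\eta$, we have $k_K=k^-$.

**Step 1 (Moments).** For large $C_1$, Lemma 3.1 applies. Condition on partitions that satisfy its conclusion.

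For the analysis, extend each estimation fold to an infinite i.i.d. sequence, so that no cell runs out of units. By Chernoff's bound, this changes the output with probability $O(1/n)$. The output is bounded, so all exceptional events together add $O(n^{-1/2})$ to the RMSE. We may ignore the final clipping, which only reduces error.

The cell averages are now unbiased. They are independent across folds, and across disjoint cells within a fold. By (5), an average in a cell of $\mathcal S_k$ has variance at most

$$
\frac{16Nk}{\nu M}\le\frac{\gamma k}{\kappa\nu}.\tag{11}
$$

Its mean has absolute value at most $2$. For $k\ge k^-$ we have $\gamma k/\nu\ge\frac12$. Its second moment is then at most $v_k:=9\gamma k/\nu$, and $v_k\ge4$.

**Step 2 (Bias).** The mean of $\hat\mu(x)$ is (7). Compare it with

$$
g_{S_1}=g_{S_K}+\sum_{m\text{ active}}(g_{S_{m-1}}-g_{S_m}).
$$

The first sum in (7) differs from $g_{S_K}$ by at most $\theta^K\le1/n$.

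At an active level $k_m<k^+$, so $k_m\ge(r^m/\eta)^D$. By Lemmas 3.1 and 3.2, that level contributes bias $\lesssim r^mk_m^{-1/D}\le\eta$.

Finally, $k_1\ge\min\{k^+,(r/\eta)^D\}$. By (6) and Lemma 3.1,

$$
|\mathbb E\,g_{S_1}-\tau_1|\lesssim\theta k_1^{-1/D}\lesssim\eta+rN^{-1/D}.
$$

There are at most $K$ levels, so the total bias is $\lesssim\Phi$.

**Step 3 (Variance).** We bound the standard deviation of each term and add the results.

Fix an active level $m$, and write $k=k_{m-1}$ and $k'=k_m$. A monomial of $F_m$ is estimated by $U_SU'_{S'}$, where $U_S$ is a product of $i$ child averages and $U'_{S'}$ is a product of $j$ parent averages.

Averaging over the evaluation fold contributes variance at most $v_k^iv_{k'}^j/M\le v_k^iv_{k'}^j/k$. The rest is the variance of $\sum_SP(S)U_SU'_{S'}$. Different parents contribute independently, so this is at most

$$
\sum_{S'}\mathbb E[(U'_{S'})^2]\ \mathbb E\Big[\Big(\sum_{S\subset S'}P(S)U_S\Big)^2\Big]\le v_{k'}^j\Big(\frac{2v_k^i}k+\frac{2\cdot4^i}{k'}\Big).
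$$

Recall that $i,j\ge1$, $i+j\le m+1$, $4\le v_{k'}\le v_k$ and $v_{k'}/k'=v_k/k$. Thus both $v_k^iv_{k'}^j/k$ and $4^iv_{k'}^j/k'$ are at most $v_k^mv_{k'}/k$. The monomial has variance at most

$$
5(9\gamma)^{m+1}\,\nu^{-(m+1)}k^{m-1}k'.
$$

Since the level is active, $k>k^-$, and so $k\le2(r^{m-1}/\eta)^D$. Also $k'\le\max\{\nu,2(r^m/\eta)^D\}$. Using (2), $D\ge1$ and $\eta=1800\gamma\Psi$, we get

$$
\nu^{-(m+1)}k^{m-1}k'\le\frac{2^m\max\{V_{m-1}(\Psi),V_m(\Psi)\}}{(1800\gamma)^{m-1}}\le\frac{2^m\Psi^2}{(1800\gamma)^{m-1}}.
$$

By the coefficient bound in Lemma 3.2, the whole level has variance at most

$$
(2\kappa10^m)^2\cdot5(9\gamma)^{m+1}\cdot\frac{2^m\Psi^2}{(1800\gamma)^{m-1}}\le C\kappa^2\gamma^2\Psi^2.
$$

It remains to treat the first sum in (7). At $k=k^-$, (11) shows that each estimate of $1-a_S$ has second moment at most $\theta^2+1/\kappa\le1$. Each of the $K$ products therefore has second moment at most $5$. By independence across cells, its average has variance at most $5(2/k^-+1/M)\lesssim1/\nu$.

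The total standard deviation is $\lesssim\Psi$, so the RMSE is $\lesssim\Phi$. The algorithm sorts the units and performs polylogarithmically many operations per unit and per cell. This gives the running time.

**Step 4 (The case $\kappa>\ell^2$).** By Lemma 2.1(d), it is enough to achieve error $\lesssim\nu^{-1/2}+\nu^{-1/D}$. This is trivial if $\nu<C\ell$. Otherwise let $k$ be the largest power of two not exceeding $\nu/(C\ell)$, and build $\mathcal S_k$ from one third of the labeled samples.

Except with probability $O(1/n)$, every cell contains a treated unit of the second third. Predict by the outcome of the first such unit, and average the predictions over the last third. With the same infinite extension as in Step 1, the bias is at most $\sum_SP(S)\operatorname{osc}(S)\lesssim k^{-1/D}$ and the variance is $O(1/k)$. ∎

## 7 Proofs of the Main Result and Its Consequences

*Proof of Theorem 1.1.* The upper bound is Theorem 4.1, applied to both arms.

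For the lower bound, first let $\kappa\le\ell^2$. Take the smallest $m$ that maximizes $R_m$ over $0\le m\le\lceil\ell\rceil$. Either $m=0$ or Proposition 5.2 applies. By Lemma 2.1(c), some $\delta\gtrsim\Psi$ is hard for uniform $P$.

If $\kappa>\ell^2$, decrease $\varepsilon$ until $\kappa=\ell^2$. This shrinks the set of instances, and it changes $\Psi$ by at most a constant factor by Lemma 2.1(a) and (d).

Proposition 5.3 supplies the term $rN^{-1/D}$ whenever it exceeds $R_0$. So some $\delta\gtrsim\Phi$ is hard, and Fact 5.1 completes the proof. ∎

*Proof of Corollary 1.2.* Lemma 2.1(a) and $N\ge\nu$ give $\Phi\le\nu^{-1/2}+2r\nu^{-1/D}$. Conversely, $R_1/R_0=(r\nu^{1/2-1/D})^{D/(D+2)}$. For the second claim, use the same upper bound, the definition of $\Phi$, and $\varepsilon\le r\le\varepsilon/\beta$. ∎

*Proof of Corollary 1.3.* Here $rN^{-1/D}\le R_0$, so $\Phi\le2\Psi$. By (4) and the formula for $R_1/R_0$, we have $R_{m+1}\ge R_m$ exactly when $\alpha\le\alpha_m$. The $\alpha_m$ decrease strictly to zero. Hence $R_m$ is the largest term on $[\alpha_m,\alpha_{m-1}]$, and $R_0$ is the largest for $\alpha\ge\alpha_0$. ∎

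*Proof of Corollary 1.4.* Take $\varepsilon=\frac12-\beta$ and $N=\infty$. By (3), uniformly in $m\ge1$,

$$
-\ln R_m=\frac{\ln n}D+\frac{(D-2)\ln n}{D^2z_m}+z_m\ln\frac1r+O(1),
$$

where the constant may depend on $\beta$. The two middle terms have minimum $\frac2D\sqrt{(D-2)\ln(1/r)\ln n}$ over real $z_m>0$. Rounding the minimizer up to an admissible value costs $O(1)$. The term $R_0$ is smaller for large $n$. ∎

*Proof of Corollary 1.5.* Markov's inequality turns Theorem 1.1 into a valid interval of length $\lesssim\Phi$. Conversely, apply Fact 5.1 to the midpoint of a valid interval, clipped to $[-2,2]$. On some instance its length is $\gtrsim\Phi$ with probability at least $\frac14-\frac1{20}$.

For unknown $\varepsilon$ we use Lepski's method [Lep90]. As a function of $\varepsilon$, the rate $\Phi\le2$ is nondecreasing and lower semicontinuous. For each of the $O(\ell)$ integers $j\ge0$ with $2^{1-j}\ge R_0$, let $\varepsilon_j$ be the largest value with $\Phi(\varepsilon_j)\le2^{1-j}$.

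Split the data into $\lceil C\ell\rceil$ equal parts. If $\nu$ falls below $1$ on a part, the claim is trivial. Otherwise splitting increases $\Phi$ by a factor $O(\ell)$, because all exponents of $1/\nu$ and $1/N$ are at most one. Run the estimator for $\varepsilon_j$ on each part and take the median. This gives intervals $I_j$ of length $\lesssim2^{-j}$. With probability $1-O(1/n)$, all the $I_j$ with $\varepsilon_j\ge\varepsilon$ contain $\tau$.

Output a point of the last nonempty intersection $I_0\cap\dots\cap I_j$, clipped to $[-2,2]$. Let $j^*$ be the last index with $\varepsilon_{j^*}\ge\varepsilon$. On the good event, both this point and $\tau$ lie in $I_{j^*}$, and $2^{-j^*}<\Phi(\varepsilon)$. ∎
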